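# Two Switches Versus Three: The Complexity of Robust Assortment Optimization Under Ranking-Based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust assortment problem of Farias, Jagabathula, and Shah (2013) seeks the best revenue guarantee over all distributions of rankings that fit the sales of $M$ past assortments of $n$ products. Sturt (2025) gave a polynomial-time algorithm for fixed $M$ and a compact mixed-integer formulation for nested assortments. We prove a dichotomy in the number of times that a product enters or leaves the assortment. If each product does so at most twice, the problem has an exact mixed-integer linear formulation with $n$ binary variables and $O(nM^3)$ constraints. If three switches are allowed, deciding whether some assortment is guaranteed to beat all past ones is $\Sigma_2^p$-complete, even with exact data and a known fitting model. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with free access to an integer programming solver can then always find a guaranteed improvement, even when one by a factor $M^{1-\varepsilon}$ exists. With exact data, the factor never exceeds $M$. We also show that a running time of the form (input length)$^{2^{\Theta(M)}}$ is best possible under the Exponential Time Hypothesis, and we characterize the past assortments that permit an improvement for some prices and exact data.

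> *"They have their exits and their entrances"* – Shakespeare

## 1. Introduction

A ranking-based choice model describes a market by a probability distribution over preference orders. Every random utility model can be written in this form (Block and Marschak 1960), so a firm that uses it assumes little beyond the rationality of its customers. The drawback is that sales records rarely determine the distribution. Two distributions can explain every past sale equally well and still disagree on whether a new assortment will raise revenue.

### 1.1 The Robust Approach

Farias et al. (2013) proposed to evaluate an assortment $S$ by its lowest expected revenue $R^\lambda(S)$ over the set $\mathcal U$ of distributions that fit the data. This leads to

$$\max_{S}\ \min_{\lambda\in\mathcal U} R^\lambda(S). \tag{RO}$$

The inner problem has one variable per ranking, and Mišić (2016, p. 118) pointed out that no efficiently solvable reformulation was known.

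The closest work to ours is Sturt (2025). He showed that (RO) can guarantee more revenue than every past assortment earned, but never when those assortments are the revenue-ordered ones and the data are exact. He solved (RO) by evaluating at most $(n+2)^{2^M}$ candidates, each with a linear program in $O(n^M)$ variables. He also gave a compact mixed-integer formulation for nested past assortments. To our knowledge, it has remained open whether such a formulation exists in general, or even when products are launched and retired at arbitrary dates. Recent work studies managerial beliefs in this model (Sturt 2026) and statistical inference for counterfactual bounds (Scheid et al. 2026).

Each half of (RO) is known to be hard. Optimizing under a given distribution is NP-hard (Aouad et al. 2018, Feldman et al. 2019), and so is fitting a random utility model to data (Jagabathula and Rusmevichientong 2019, Smeulders et al. 2021). Jagabathula and Rusmevichientong also give efficient fitting algorithms for special families, including nested and laminar assortments. Network-flow descriptions of the fitting problem appear in Fiorini (2004) and Chang et al. (2026). NP-hardness, however, does not rule out a compact mixed-integer formulation. The usual tool for that purpose is hardness for the second level $\Sigma_2^p$ of the polynomial hierarchy (Woeginger 2021).

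### 1.2 Main Questions

**Question 1.** *How freely can the assortment vary over time before (RO) ceases to have a compact mixed-integer formulation?*

A firm that has ever replaced one product by another is already outside the nested case.

**Question 2.** *For general past assortments, must the running time be doubly exponential in $M$?*

A long list of candidates does not by itself exclude a faster algorithm.

**Question 3.** *Which past assortments permit a guaranteed improvement, and how large can it be?*

The answer tells us what a firm can lose by being unable to solve (RO).

### 1.3 Contributions

Our main result, Theorem 1, answers Question 1 exactly when variation is measured by the number of times each product enters or leaves.

(i) With at most two switches per product, (RO) has a compact formulation, for exact or noisy data. This covers arbitrary launch and retirement dates, as well as one stockout for each permanent product. The formulation comes from a dynamic program that builds a ranking from the bottom up.

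(ii) With three switches, deciding whether a guaranteed improvement exists is $\Sigma_2^p$-complete. The hardness holds with a gap of $M^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, already when products are piloted once and later launched for good.

We answer Question 2 affirmatively under the Exponential Time Hypothesis (Theorem 4). For Question 3, with exact data and freely chosen prices, we show that improvement is possible unless the past assortments form disjoint full factorial experiments (Theorem 5). The supremum of the improvement factor over all instances with $M$ past assortments is $M$ (Proposition 2).

The model appears in §2, and the three questions are treated in §§3–5. All proofs are in the appendices.

## 2. Problem Setting

We use the model of Sturt (2025), except that the no-purchase option is left implicit in assortments and products are not indexed by price.

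The products $\mathcal N=\{1,\dots,n\}$ have distinct prices $r_i>0$, and $\bar r=\max_i r_i$. The no-purchase option $0$ has $r_0=0$. A *ranking* $\sigma$ is a strict order on the options $\mathcal N\cup\{0\}$. Offered $S\subseteq\mathcal N$, a customer with ranking $\sigma$ chooses her favorite option $c(\sigma,S)$ in $S\cup\{0\}$. A *model* $\lambda$ is a distribution over rankings, and $R^\lambda(S)=\mathbb E_\lambda[r_{c(\sigma,S)}]$.

A *history* is a sequence of past assortments $S_1,\dots,S_M$, indexed by the periods $\mathcal M=\{1,\dots,M\}$. Let $\mathcal M_i$ be the set of periods in which option $i$ was available, so that $\mathcal M_0=\mathcal M$. As in Sturt (2025, §5), every product is assumed to have been offered at least once. The data are shares $v_{m,i}$ for $m\in\mathcal M_i$. The *consistent* models are

$$\mathcal U=\Big\{\lambda:\ \big\|\big(\Pr\nolimits_\lambda[c(\sigma,S_m)=i]-v_{m,i}\big)_{m,i}\big\|\le\eta\Big\},$$

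where $\eta\ge0$ and the norm is $\ell_1$ or $\ell_\infty$. We assume $\mathcal U\ne\emptyset$ and write

$$W(S)=\min_{\lambda\in\mathcal U}R^\lambda(S),\qquad W^*=\max_S W(S),\qquad R_{\rm past}=\max_m\sum_i r_iv_{m,i}.$$

When $\eta=0$, we have $W^*\ge R_{\rm past}$. The problem **IMPROVE** asks whether $W^*>R_{\rm past}$. Its input is a rational instance with $\eta=0$, together with an explicitly listed consistent model. Supplying this model separates the difficulty of (RO) from that of fitting the data.

**Definition 1.** A product *switches* at $m$ if it belongs to exactly one of $S_m$ and $S_{m+1}$. An *$s$-switch history* is one in which every product switches at most $s$ times.

Nested assortments, listed in order, form a one-switch history.

**Conventions.** A customer *accepts* a product if she ranks it above $0$. A customer with list $(i_1,\dots,i_k)$ accepts exactly these products, in this order. Statements about all customers refer to rankings of positive probability. We often use unnormalized masses, which scales all revenues equally. We use without comment that a customer who buys $i$ from $S$ also buys it from any subset of $S$ containing $i$.

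## 3. Answer to Question 1

**Theorem 1.**

*(a) On two-switch histories, for every $\eta\ge0$, (RO) has an exact mixed-integer linear formulation with $n$ binary variables and $O(nM^3)$ continuous variables and constraints. Each $W(S)$ can be computed in polynomial time, and IMPROVE is NP-complete.*

*(b) On $s$-switch histories for any $s\ge3$, and on unrestricted histories, IMPROVE is $\Sigma_2^p$-complete. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm converts every three-switch instance into a mixed-integer linear program with optimal value $W^*$.*

The equality $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$ would collapse the polynomial hierarchy. The two parts rest on Theorems 2 and 3, and Appendix C supplies the remaining steps.

### 3.1 Mixed-Integer Optimization Reformulation

A graph $G$ on $\mathcal M$ *supports* the history if every $\mathcal M_i$, including $\mathcal M_0$, induces a connected subgraph. Let $\mathcal C$ be the collection of nonempty connected vertex sets of $G$. For $C\in\mathcal C$ and $m\in C$, let $\Pi(C,m)$ be the collection of connected components of $C\setminus\{m\}$.

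Encode $S$ by $x\in\{0,1\}^{\mathcal N}$, and put $x_0=1$. Introduce free variables $\alpha_{m,j}$ for $m\in\mathcal M_j$, and free variables $F^\mu_C$ and $V^\mu_{C,j}$ for $\mu\in\{0,1,2\}$. With $\|\cdot\|_*$ denoting the dual norm, the formulation is

$$\text{maximize}\quad F^2_{\mathcal M}-\alpha^\top v-\eta\|\alpha\|_* \tag{MIP}$$

subject to the following, for all $C\in\mathcal C$ and all options $j$:

$$
\begin{aligned}
&V^\mu_{C,j}\le F^\mu_C && \mu\in\{0,1,2\}, &&(1)\\
&V^\mu_{C,j}\le\alpha_{m,j}+\sum_{D\in\Pi(C,m)}V^\mu_{D,j} && \mu\in\{0,1\},\ m\in C\cap\mathcal M_j, &&(2)\\
&V^2_{C,j}\le\alpha_{m,j}+V^2_{D^*,j}+\sum_{D\in\Pi(C,m)\setminus\{D^*\}}V^0_{D,j} && m\in C\cap\mathcal M_j,\ D^*\in\Pi(C,m), &&(3)\\
&F^0_C\le V^0_{C,j},\quad F^1_C\le V^1_{C,j}+\bar rx_j,\quad F^2_C\le V^2_{C,j} && \text{if }\mathcal M_j\subseteq C, &&(4)\\
&F^2_C\le V^1_{C,j}+r_j+\bar r(1-x_j) && \text{if }\mathcal M_j\subseteq C. &&(5)
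\end{aligned}
$$

**Theorem 2.** *Suppose that $G$ supports the history, and let $\eta\ge0$. If $x$ is fixed to the indicator of $S$, then (MIP) is a linear program with optimal value $W(S)$. If $\gamma\ge1$ bounds every $|\Pi(C,m)|$, then (MIP) has $O(nM\gamma|\mathcal C|)$ variables and constraints.*

The idea is to start from the customer's least preferred past choice $j$. If she chose $j$ in period $m$, then nothing she prefers to $j$ was available in that period. Each better product is therefore confined to one component of the remaining periods, and the components can be treated separately.

The variable $V_{C,j}$ describes the periods $C$ with $j$ as a fallback, and $F_C$ describes them without one. The index $\mu$ tracks the new assortment. Mode 0 ignores $S$, mode 1 penalizes options in $S\cup\{0\}$, and mode 2 locates the customer's choice from $S$.

The passage from a dynamic program to linear inequalities follows Martin et al. (1990). Letting $x$ enter through penalties follows Sturt's treatment of the nested case. Aouad et al. (2021) use a decomposition into connected components to optimize under a known model.

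**Corollary 1.** *(MIP) has $O(nM^3)$ variables and constraints for two-switch histories, and $O(nM2^M)$ for arbitrary histories. It has polynomial size when the past assortments split into a fixed number of nested chains.*

**Remark 1.** Theorem 2 holds for each $x$ separately, so linear constraints on the assortment can be added directly. Its proof also shows that the linear program is unbounded exactly when $\mathcal U=\emptyset$. This gives a polynomial-time test of consistency with random utility for two-switch histories.

**Remark 2.** Any history becomes a two-switch history if a returning product is recorded as a new copy. The proof of Theorem 2 does not need distinct prices, so (MIP) applies. Every consistent model extends to the copies by ranking them consecutively. The resulting guarantee is therefore valid, though possibly conservative, for the original history.

### 3.2 Hardness with Three Switches

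**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Among three-switch instances of IMPROVE, it is $\Sigma_2^p$-hard to distinguish those with $W^*=R_{\rm past}>0$ from those with $W^*\ge M^{1-\varepsilon}R_{\rm past}>0$.*

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an oracle for mixed-integer linear optimization finds an $S$ with $W(S)>R_{\rm past}$ on every three-switch instance of IMPROVE with $W^*\ge M^{1-\varepsilon}R_{\rm past}>R_{\rm past}$.*

Repeating the best past assortment is an $M$-approximation by Proposition 2. The exponent in Theorem 3 is thus optimal.

### 3.3 Overview of Proof of Theorem 3

The obstacle is that the data reveal the share of every product. A reduction must force customers to carry solutions of a hard problem, while the shares must not depend on which solutions they carry. We isolate this step in a general statement.

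A *bit model* consists of:

- a CNF formula $\varphi$ with distinguished variables $z=(z_i)_{i\in I}$;
- a set $P\subseteq I$ with a strict preference order and distinct prices $r_i\ge1$;
- an explicitly listed distribution $\nu_0$ on satisfying assignments.

Let $Z$ be the set of vectors $z$ that extend to satisfying assignments, and let $q=\mathbb E_{\nu_0}[z]$. Offered $T\subseteq P$, a customer $z$ pays the price of the most preferred $i\in T$ with $z_i=1$, or zero if there is none. Let $w(T)$ be the minimum expected payment over all distributions on $Z$ with mean $q$.

**Proposition 1.** *Given a rational bit model and a rational $\xi\in(0,1)$, one can construct in polynomial time a number $\delta\in(0,1)$ and a three-switch instance of IMPROVE with $M=O(|\varphi|)$. Its products are those of $P$ and others priced below $\delta\xi$. Moreover,*

*(i) $W(T)\ge\delta\,w(T)$ for all $T\subseteq P$;*

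*(ii) $W(S)\le\delta\,(w(S\cap P)+\xi)$ for all $S$;*

*(iii) $R_{\rm past}\le\delta\,(\max_{i\in P}q_ir_i+\xi)$.*

The proof overcomes the obstacle by adding customers who accept nothing in $P$ and who raise the shares of auxiliary products to fixed levels.

We then build a bit model in which assortments encode truth assignments. Its data can be explained by many budget shoppers or by a few premium shoppers. If the firm offers contradictory literals, the second explanation destroys its revenue. If the firm's assignment has a counterexample, the first one does. An assignment with no counterexample earns high revenue under every explanation.

## 4. Answer to Question 2

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $t$ variables cannot be solved in time $O(2^{ct})$. Let $\ell$ denote the length of an instance of (RO).

**Theorem 4.** *Under ETH, (RO) with $\eta=0$ and unrestricted histories cannot be solved in time $f(M)\,\ell^{\,o(2^{M/2}/\sqrt M)}$ for any computable $f$.*

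Sturt's algorithm runs in time $\ell^{O(2^M)}$. Under ETH, the best exponent is therefore $2^{\Theta(M)}$. We do not determine the constant in that exponent.

The proof uses $O(\log k)$ periods to address the cells of a $(k+1)\times(k+1)$ grid. The firm selects a lowest price in each cell, and the worst-case model solves a transportation problem with those prices as costs.

## 5. Answer to Question 3

**Proposition 2.** *If $\eta=0$, then $W^*\le M R_{\rm past}$. For every $M$, the ratio $W^*/R_{\rm past}$ can be arbitrarily close to $M$ on two-switch histories.*

Thus the class with compact formulations already realizes the largest possible gains.

Group the nonempty past assortments into *clusters*, the connected components of the relation of sharing a product. Call a cluster *factorial* if it equals $\{S\ne\emptyset: K^-\subseteq S\subseteq K^+\}$ for some $K^-\subseteq K^+$. In such a cluster, the firm has tried every combination of the products that it varied.

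**Theorem 5.** *Fix a history and let $\eta=0$. There exist prices and consistent data with $W^*>R_{\rm past}$ if and only if some cluster is not factorial.*

Here the prices may be chosen in any order. The theorem complements Sturt's impossibility result for revenue-ordered assortments, in which the order is prescribed.

## 6. Conclusion and Future Research

Robust assortment optimization has a compact exact formulation for arbitrarily long histories in which each product switches at most twice. One further switch moves the problem to the second level of the polynomial hierarchy, even when very large guaranteed gains exist.

We have not tested (MIP) numerically, and the strength of its linear relaxation deserves study. It also remains open to close the gap between $2^{M/2}$ and $2^M$ in §4, and to find the analogue of Theorem 5 for a prescribed price order.

# Technical Proofs

Notation introduced in an appendix is local to it.

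## Appendix A. Proofs of Theorem 2 and Corollary 1

Fix $S$ and its indicator $x$, and define

$$\Psi(\alpha)=\min_\sigma\Big\{r_{c(\sigma,S)}+\sum_m\alpha_{m,c(\sigma,S_m)}\Big\}.$$

Write consistency as $\Pr_\lambda[c(\sigma,S_m)=i]-v_{m,i}-e_{m,i}=0$ with $\|e\|\le\eta$, and dualize these equations. Linear programming duality gives

$$W(S)=\max_\alpha\{\Psi(\alpha)-\alpha^\top v-\eta\|\alpha\|_*\},$$

and the right side is unbounded if $\mathcal U=\emptyset$. It therefore suffices to show that, for fixed $\alpha$, the maximum of $F^2_{\mathcal M}$ subject to (1)–(5) is $\Psi(\alpha)$.

### A.1 Lists and Their Costs

In this appendix, a *list* is a finite sequence of options, possibly with repetitions. It is a *$C$-list* if every entry $i$ has $\mathcal M_i\subseteq C$. Write $Lj$ for $L$ with $j$ appended.

Fix $B\in\mathbb R\cup\{\infty\}$. Charge period $m$ the amount $\alpha_{m,i}$, where $i$ is the first entry of $L$ available in period $m$, or the amount $B$ if there is no such entry. Let $a_C(L)$ be the total charge over $m\in C$. Define

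$$\pi^0(L)=0,\qquad \pi^1(L)=\bar r\sum_{\text{entries } i\text{ of }L}x_i,$$

$$\pi^2(\emptyset)=B,\qquad \pi^2(Lj)=\min\{\pi^2(L),\ \pi^1(L)+r_j+\bar r(1-x_j)\}.$$

Thus $\pi^2(L)$ is the minimum of $B$ and one term for each entry of $L$.

Suppose that $L$ is a $C$-list with no entry available in some period $m\in C\cap\mathcal M_j$. For every entry $i$, the set $\mathcal M_i$ is nonempty and connected, so it lies in exactly one $D\in\Pi(C,m)$. Hence $L$ splits into $D$-lists $L_D$, and

$$a_C(Lj)=\alpha_{m,j}+\sum_D a_D(L_Dj),\qquad \pi^1(L)=\sum_D\pi^1(L_D).\tag{6}$$

### A.2 Upper Bound

**Lemma 1.** *Let $B=\infty$. For every solution of (1)–(5), every $C\in\mathcal C$, every $C$-list $L$, and all $j$ and $\mu$,*

$$F^\mu_C\le a_C(L)+\pi^\mu(L),\qquad V^\mu_{C,j}\le a_C(Lj)+\pi^\mu(L).$$

*Proof.* We use induction on $|C|$ plus the length of $L$. We may assume that the right side in question is finite.

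For the first inequality, $L$ is then nonempty, say $L=L'i$ with $\mathcal M_i\subseteq C$. The induction hypothesis gives $V^\mu_{C,i}\le a_C(L)+\pi^\mu(L')$ for each $\mu$. Substituting into (4) and (5) proves the claim.

For the second inequality, suppose first that $a_C(L)<\infty$. Then $a_C(Lj)=a_C(L)$, and the claim follows from (1) and the first inequality.

Otherwise, some $m\in C$ has no available entry of $L$, and finiteness forces $m\in\mathcal M_j$. For $\mu\in\{0,1\}$, combine (2), (6), and the induction hypothesis for the lists $L_D$. For $\mu=2$, let $D^*$ be the component of an entry whose term attains $\pi^2(L)$. Deleting other entries cannot increase that term, so $\pi^2(L_{D^*})\le\pi^2(L)$. Now use (3) in place of (2). ∎

A ranking $\sigma$, written from best to worst, is an $\mathcal M$-list. The term of $\pi^2(\sigma)$ at the entry $c(\sigma,S)$ equals $r_{c(\sigma,S)}$. Lemma 1 therefore gives $F^2_{\mathcal M}\le\Psi(\alpha)$.

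### A.3 Attainment

Take a finite $B$ that is at least $\bar r$ and at least every $\alpha_{m,i}$. Set

$$F^\mu_C=\inf_L\{a_C(L)+\pi^\mu(L)\},\qquad V^\mu_{C,j}=\inf_L\{a_C(Lj)+\pi^\mu(L)\},$$

where $L$ ranges over $C$-lists. These numbers are finite.

Constraint (1) holds because $a_C(Lj)\le a_C(L)$. Constraints (4) and (5) hold because $Lj$ is a $C$-list when $\mathcal M_j\subseteq C$. For (2) and (3), choose any $D$-lists $L_D$ and concatenate them into $L$, placing $L_{D^*}$ first in the case of (3). Then (6) applies, and $\pi^2(L)\le\pi^2(L_{D^*})$. Taking infima gives both constraints.

Finally, let $L$ be any list. Let $\sigma$ rank its entries in order of first appearance, followed by the other options. Then $a_{\mathcal M}(L)\ge\sum_m\alpha_{m,c(\sigma,S_m)}$. Every term of $\pi^2(L)$ is at least $\bar r$, except possibly that of the first entry in $S\cup\{0\}$, which equals $r_{c(\sigma,S)}$. Hence $\pi^2(L)\ge r_{c(\sigma,S)}$, and so $F^2_{\mathcal M}\ge\Psi(\alpha)$.

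The size bound follows by counting indices, since the dual norm needs $O(nM)$ auxiliary variables and constraints. This proves Theorem 2. ∎

### A.4 Proof of Corollary 1

In a two-switch history, each $\mathcal M_i$ is an interval or the complement of one. The cycle $1,2,\dots,M,1$ (a path if $M\le2$) supports the history, with $|\mathcal C|\le M^2$ and $\gamma=2$.

The complete graph supports every history, with $|\mathcal C|<2^M$ and $\gamma=1$.

For $k$ chains, make each chain a path in order of inclusion and join their largest members pairwise. Each $\mathcal M_i$ is a union of upper segments of these paths, so it is connected. Here $|\mathcal C|\le M^2+(M+1)^k$ and $\gamma=2$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 3

### B.1 Pilots Followed by Launches

Consider binary variables $y_g$, called *flags*, and a system of equations

$$\sum_{g\in E_t}y_g=1,\qquad t=1,\dots,\bar t,\tag{7}$$

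in which every flag occurs. Create a product $(g,t)$ for each $g\in E_t$.

The history begins with one *pilot* per flag $g$, offering all products $(g,t)$ of that flag. It continues with *launches* $1,\dots,\bar t$, where launch $t$ offers all $(g,t')$ with $t'\le t$. Each product enters for its pilot, leaves, and enters for good, so it switches at most three times.

A customer has *type* $y$, for a solution $y$ of (7), if she accepts exactly the products $(g,t)$ with $y_g=1$ and prefers those with larger $t$. The shares generated by a distribution of types depend only on its mean $p$:

- In launch $t$, each $(g,t)$ with $g\in E_t$ has share $p_g$, and nothing else is chosen.
- In pilot $g$, the product with the largest $t$ has share $p_g$, and all other customers leave.

Take these shares as the data.

**Lemma 2.** *A model is consistent with these data if and only if it is a distribution of types with mean $p$.*

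*Proof.* Sufficiency was just noted. In a consistent model, each customer buys some product $(g_t,t)$ in launch $t$. For $g\in E_t$, the event $\{g_t=g\}$ is contained in the event $A_g$ that she accepts some product of pilot $g$. Both events have probability $p_g$, so they coincide.

Let $y_g$ be the indicator of $A_g$. Then $y$ solves (7) and has mean $p$. If she accepts $(g,t)$, then $A_g$ occurs, so $g=g_t$. Her accepted products are thus exactly the $(g_t,t)$. Launch $t$ shows that she prefers $(g_t,t)$ to all earlier ones. ∎

### B.2 Proof of Proposition 1

**The system.** For each variable of $\varphi$, create a *group* of two flags, one per literal. For each clause, create a group with one *witness* flag per literal in the clause. The flags of the positive literals $z_i$, $i\in I$, are *visible*. The other flags in groups are *hidden*. Let $H$ be their number, and put $\delta=1/(H+1)$.

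We identify flags with their values. Add flags $a$ and $\bar a$ with the equation $a+\bar a=1$. For each group $\Gamma$, add a flag $e_\Gamma$ and the equation $e_\Gamma+\sum_{g\in\Gamma}g=1$. Declare the following pairs to be in conflict:

- $a$ and each $e_\Gamma$;
- each witness and the flag of the negation of its literal;
- $\bar a$ and each visible flag.

Express each conflict by an equation $g+g'+s=1$ with a fresh flag $s$. The system has $O(|\varphi|)$ flags and equations.

In a solution with $a=1$, each group has exactly one flag equal to one. The literal flags then form a satisfying assignment, so $z\in Z$. In a solution with $a=0$, we have $z=0$.

Conversely, every satisfying assignment extends to a solution with $a=1$. There is also a solution with $a=0$ in which all group flags vanish. For each hidden flag, there is a solution with $a=0$ in which it is the only nonzero group flag.

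**Lifting.** Let $\nu$ be any distribution on $Z$ with mean $q$. Extend its points to solutions with $a=1$, and scale their total mass to $\delta$. Each hidden flag now has mass at most $\delta$. Raise this mass to exactly $\delta$ by adding that flag's solution with $a=0$. This uses mass at most $H\delta=1-\delta$. Put the remaining mass on the solution whose group flags all vanish.

In the resulting distribution, $a$ and every hidden flag have mean $\delta$, and the visible flags have mean $\delta q$. All other flags are affine functions of these. Hence the mean $p$ of the lifted distribution does not depend on $\nu$.

Conversely, take any distribution of solutions with mean $p$. Then $a=1$ has probability $\delta$, and conditionally on this event $z$ lies in $Z$ and has mean $q$.

**The instance.** List last the equations for the conflicts between $\bar a$ and $z_i$, $i\in P$, in increasing order of preference. Apply §B.1, and identify $i\in P$ with the product of flag $z_i$ in its conflict equation. Give all other products distinct prices in $(0,\delta\xi)$. Lifting $\nu_0$ gives an explicit consistent model.

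Offered $T\subseteq P$, a customer of type $y$ pays exactly what her visible vector $z$ pays in the bit model. Lemma 2 and conditioning on $a=1$ now give (i).

Offered $S$, a customer either buys her choice from $S\cap P$ or pays less than $\delta\xi$. Lifting a distribution that attains $w(S\cap P)$ gives (ii).

Each past assortment sells at most one product $i\in P$, with share at most $\delta q_i$. This gives (iii). ∎

### B.3 Proof of Theorem 3

Let $\psi(X,Y)$ be a Boolean formula. Call $X$ *refuted* if $\psi(X,Y)$ holds for some $Y$. Deciding whether an unrefuted $X$ exists is $\Sigma_2^p$-complete (Stockmeyer 1976).

**The bit model.** Let $K\ge6$ be an integer. For each literal $l$ of the variables $X$ and each $k\in\{1,\dots,K\}$, introduce coordinates $b_{l,k}$ and $u_{l,k}$. For each $k$, introduce coordinates $h_k$ and $t_k$.

The set $P$ consists of the $b$ coordinates, with distinct prices in $[1,2]$, and the $h$ coordinates, with distinct prices in $[K,2K]$. Every $b$ is preferred to every $h$. The set $Z$ contains three kinds of vectors.

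- A *budget shopper* $(k,X)$, where $X$ is refuted, has ones exactly at $t_k$ and at the $b_{l,k}$ with $l$ false under $X$.
- A *premium shopper* $(l,k,k')$ has ones exactly at $t_1,\dots,t_K$, $u_{l,k}$, $b_{l,k}$, and $h_{k'}$.
- A *bystander* has all $t_k=0$, has $u_{l,k}=u_{\bar l,k}$ for all $l$ and $k$, and is arbitrary on $P$.

A circuit of size $O(K|\psi|)$ with auxiliary inputs $X$ and $Y$ verifies membership in $Z$. Adding one variable per gate converts it into a CNF formula $\varphi$ of size $O(K|\psi|)$.

We use total mass $\Lambda=K^2+K$. Each $b$, $u$, and $t$ coordinate must equal one on mass $K$, and each $h$ coordinate on mass $1$. This defines $q$.

For any $l$ and $k$, the following population $\nu(l,k)$ meets these requirements.

- For every $k'$, put mass $1/2$ on each of the premium shoppers $(l,k,k')$ and $(\bar l,k,k')$.
- Put mass $K/2$ on the bystander with ones exactly at all $b$ and $u$ coordinates.
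- Put mass $K/2$ on the same bystander with $b_{l,k},b_{\bar l,k},u_{l,k},u_{\bar l,k}$ changed to zero.
- Put mass $K^2-K$ on the zero vector.

Any one of these populations serves as $\nu_0$. It contains no budget shopper, so we can extend it to satisfying assignments of $\varphi$ without finding a refutation.

**Suppose that $X^*$ is unrefuted.** Offer the set $T$ of all $h_k$ and all $b_{l,k}$ with $l$ true under $X^*$. Take any population that meets the requirements, and let $m_b$ and $m_p$ be its masses of budget and premium shoppers. Summing the $t$ coordinates gives

$$m_b+Km_p=K^2.$$

A budget shopper has $X\ne X^*$, so some literal is false under $X$ and true under $X^*$. She therefore pays at least $1$.

Only premium shoppers can have $u_{l,k}\ne u_{\bar l,k}$. Since these two coordinates have equal mass, the premium shoppers with labels $(l,k)$ and $(\bar l,k)$ have equal mass. Half of the premium shoppers thus have a literal that is false under $X^*$, and each of them pays at least $K$. Hence

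$$\Lambda w(T)\ge K^2/2.\tag{8}$$

**Suppose that every $X$ is refuted.** We claim that

$$\Lambda w(T)\le4K\qquad\text{for all }T\subseteq P.\tag{9}$$

If $T$ contains both $b_{l,k}$ and $b_{\bar l,k}$ for some $l$ and $k$, use $\nu(l,k)$. Mass at most $2K$ makes a purchase, and nobody pays more than $2$.

Otherwise, for each $k$ choose an assignment $X^k$ that makes true every $l$ with $b_{l,k}\in T$. Put mass $K$ on each budget shopper $(k,X^k)$. These customers buy nothing. Add bystanders of total mass $K$ with all $u$ coordinates equal to one, and with $b_{l,k}=1$ exactly when $l$ is true under $X^k$. Let one unit of this mass have all $h$ coordinates equal to one, and let the rest have none. The requirements are met, and revenue is at most $2K+2K$. This proves (9).

**The gap.** Apply Proposition 1 with $\xi=K/\Lambda$, and measure revenue in units of $\delta/\Lambda$. Then $R_{\rm past}\le3K$. By (8), $W^*\ge K^2/2$ in the first case. By (9), $W^*\le5K$ in the second.

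Add a product $\beta$ with price $6K$ in these units. Its actual price $6\delta/(K+1)$ lies strictly between $\delta\xi$ and $1$, so prices remain distinct. Prepend a period in which only $\beta$ is offered and everyone buys it. The history still has at most three switches per product, and now $R_{\rm past}=6K$.

Every consistent model of the enlarged instance restricts to a consistent model of the original one. Conversely, ranking $\beta$ first extends every original consistent model. Hence $W(S)$ is unchanged if $\beta\notin S$, and $W(S)\le6K$ if $\beta\in S$.

It follows that $W^*\ge(K/12)R_{\rm past}$ if an unrefuted $X$ exists, and $W^*=R_{\rm past}$ otherwise. We have $M\le cK|\psi|$ for an absolute integer constant $c$. The polynomially bounded choice $K=(12c|\psi|)^{\lceil1/\varepsilon\rceil}$ gives $M^{1-\varepsilon}\le c|\psi|K^{1-\varepsilon}\le K/12$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

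**Part (a).** Theorem 2 and Corollary 1 give the formulation and the polynomial-time evaluation of $W(S)$. Guessing $S$ places IMPROVE in NP.

For hardness, we use lists of length two, for which the problem with a known model is NP-hard (Feldman et al. 2019). Take an instance of Independent Set with target $k\ge2$, and add a vertex $o$ adjacent to all others. Each vertex is a product of price $1$, and one further product $h$ has price $2$.

Put mass $k$ on the list $(i,j)$ for each ordered pair of adjacent vertices. Put mass $\omega_i$ on the list $(i,h)$, where $\omega_o=k-\frac12$ and $\omega_i=1$ otherwise. The history offers $\mathcal N$ and then $\mathcal N\setminus\{i\}$ for each vertex $i$. It is a two-switch history.

In any consistent model, the increase in the share of $j$ when $i$ is removed equals the mass of customers whose first two choices are $i$ and $j$. All consistent models thus agree on the first two choices. The generating model earns nothing beyond these, so it attains $W(S)$ for every $S$.

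In that model, offering $h$ never lowers revenue. Removing from $\mathcal N$ a vertex set $D$ that spans $e(D)$ edges changes revenue by

$$\Delta(D)=\sum_{i\in D}\omega_i-2k\,e(D).$$

The best past assortment has $\Delta(\{o\})=k-\frac12$. An independent set of size $k$ has $\Delta=k$.

If there is no such set, every independent $D\ne\{o\}$ has $\Delta(D)\le k-1$. So does every other $D\neq\{o\}$, because deleting an endpoint of an edge from $D$ raises $\Delta$ by more than $\frac12$.

Finally, perturb the vertex prices to make them distinct, changing each revenue by less than $\frac18$. Both conclusions survive, so IMPROVE is NP-hard.

**Part (b) and Corollary 2.** The minimum defining $W(S)$ is attained at a basic solution, which has polynomial support and polynomial encoding length. The statement $W(S)\le R_{\rm past}$ is therefore in NP, and IMPROVE is in $\Sigma_2^p$. Theorem 3 gives hardness.

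Mixed-integer linear programs can be solved in polynomial time with an NP oracle (see Schrijver 1986). A formulation with value $W^*$ would therefore put IMPROVE in $\mathrm P^{\mathrm{NP}}$. Likewise, we could run an algorithm as in Corollary 2 for its polynomial time bound and check its output with one more NP query. This would distinguish the two cases of Theorem 3 in $\mathrm P^{\mathrm{NP}}$. ∎

## Appendix D. Proof of Theorem 4

Under ETH, deciding whether an $N$-vertex graph has a $k$-clique cannot be done in time $f(k)N^{o(k)}$ for any computable $f$ (Chen et al. 2006). Let the graph have vertices $1,\dots,N$ and at least one edge, and let $2\le k\le N$. Put $q=k+1$.

**Step 1: an equivalent matrix problem.** Call $(\tau_{ab})_{0\le a,b\le k}$ *additive* if $\tau_{ab}+\tau_{00}=\tau_{a0}+\tau_{0b}$ for all $a$ and $b$. Put $N'=N+1$. For $a,b\ge1$ with $a\ne b$, and with $u$ and $u'$ ranging over the vertices, define

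$$T_{00}=\{0\},\quad T_{a0}=\{u\},\quad T_{0b}=\{N'u\},\quad T_{aa}=\{u+N'u\},$$

$$T_{ab}=\{u+N'u':\ uu'\text{ is an edge}\}.$$

By uniqueness of base-$N'$ digits, an additive matrix with all $\tau_{ab}\in T_{ab}$ exists if and only if the graph has a $k$-clique. Now add $(1+aq+b)N'^2$ to every element of $T_{ab}$. This preserves additivity and makes the sets disjoint and positive.

**Step 2: the instance.** *Cell* $(a,b)$ contains one product for each price in $T_{ab}$. Add products $f_a$ and $g_b$, $0\le a,b\le k$, with distinct prices below $1$. Add a product $h$ with the highest price.

Let $d$ be minimal with $\binom d{\lfloor d/2\rfloor}\ge q$. Choose distinct sets $A_0,\dots,A_k\subset\{1,\dots,d\}$ of size $\lfloor d/2\rfloor$. The past assortments are:

- $\mathrm{Row}=\{h,f_0,\dots,f_k\}$;
- $\mathrm{Row}^+$, which adds all cell products to $\mathrm{Row}$;
- $\mathrm{Row}_m$ for $1\le m\le d$, which contains $h$ and, for each $a$ with $m\in A_a$, the product $f_a$ and all cells of row $a$;
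- $\mathrm{Col}$, $\mathrm{Col}^+$, and $\mathrm{Col}_m$, defined likewise from the $g_b$ and the columns.

Thus $M=2d+4$ and $k=\Theta(2^{M/2}/\sqrt M)$.

Generate the data by putting mass $1/q^2$ on each list $(f_a,g_b,h)$ and mass $\omega_i$ on the list $(i)$ for each cell product $i$. In a cell with prices $p_1<\dots<p_s$, these masses are defined by

$$\omega_tp_t=\frac{p_{t+1}-p_t}{q^2}\quad(t<s),\qquad \omega_sp_s=\frac{r_h-p_s}{q^2}+1.$$

The instance has length polynomial in $N$.

**Step 3: consistent models.** Call a customer of a consistent model *mobile* if she buys some $f_a$ from $\mathrm{Row}^+$. Mobile customers account for all sales in $\mathrm{Row}$, so no other customer accepts $h$.

Each product of $\mathrm{Row}_m$ other than $h$ has the same share there as in $\mathrm{Row}^+$, and hence the same buyers. The share of $h$ in $\mathrm{Row}_m$ equals the mass of mobile customers with $m\notin A_a$. Only these customers can buy it, so all of them do. Since $A_a\ne\{1,\dots,d\}$, the mobile customers are exactly those who accept $h$.

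The same argument applies to columns. Each mobile customer therefore has a pair $(a,b)$, whose joint distribution $\pi$ has uniform marginals. If $a'\ne a$, a period $m\in A_{a'}\setminus A_a$ shows that she prefers $h$ to every cell product of row $a'$. The same holds for columns. She thus prefers $h$ to every cell product outside cell $(a,b)$.

**Step 4: worst-case revenue.** Let $S'$ be the set of cell products in $S$. Let $\tau_{ab}$ be the lowest price of $S'$ in cell $(a,b)$, or $r_h$ if $S'$ misses that cell. Let $\Phi(\tau)$ be the minimum of $\sum\pi_{ab}\tau_{ab}$ over distributions $\pi$ with uniform marginals. We claim that

$$W(S)\le\Phi(\tau)+\sum_{i\in S'}\omega_ir_i,\qquad\text{with equality if }S=S'\cup\{h\}.\tag{10}$$

For the inequality, take a minimizing $\pi$. Put mass $\pi_{ab}$ on the list consisting of $f_a$, $g_b$, the products of cell $(a,b)$ in increasing price, and $h$. Keep the one-product lists. This model is consistent, and a mobile customer with pair $(a,b)$ pays at most $\tau_{ab}$.

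For equality, let $S=S'\cup\{h\}$. By Step 3, such a customer pays at least $\tau_{ab}$ in every consistent model. In addition, the mass $\omega_i$ that buys $i\in S'$ from $\mathrm{Row}^+$ also buys it from $S$.

**Step 5: the optimum.** A cell that meets $S'$ contributes at most $(r_h-\tau_{ab})/q^2+1$ to the sum in (10). Equality holds if $S'$ contains all its products of price at least $\tau_{ab}$. Writing $\bar\tau$ for the average entry of $\tau$, we obtain

$$W^*=r_h+\max_{\tau_{ab}\in T_{ab}\cup\{r_h\}}\Big[\Phi(\tau)-\bar\tau+\#\{(a,b):\tau_{ab}\ne r_h\}\Big].$$

The uniform $\pi$ shows that $\Phi(\tau)\le\bar\tau$. If $\tau$ is additive, every feasible $\pi$ has the same cost, so equality holds. If it is not, perturbing the uniform $\pi$ on four cells that violate additivity lowers the cost.

Hence $W^*=r_h+q^2$ if and only if the graph has a $k$-clique. An algorithm as in the theorem would decide this in time $f'(k)N^{o(k)}$ for a computable $f'$, contradicting ETH. ∎

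## Appendix E. Proofs of Proposition 2 and Theorem 5

### E.1 Proof of Proposition 2

Take a consistent model. In each ranking, move below $0$ every product that the customer buys from no past assortment. Past choices are unchanged. Under any assortment, she now pays at most the sum of her $M$ past payments. Taking expectations gives $W^*\le MR_{\rm past}$.

For tightness, let $S_m=\{h_1,\dots,h_M,c_m\}$, which is a two-switch history. For each $k$, put mass $1/M$ on a list consisting of all $c_m$ with $m\ne k$, followed by $h_k$. Then $h_m$ has share $1/M$ in $S_m$. In every consistent model, it therefore has share at least $1/M$ in $\{h_1,\dots,h_M\}$. Let the prices of the $h_m$ tend to $1$ and those of the $c_m$ tend to $0$. Then $W^*\to1$ and $R_{\rm past}\to1/M$. ∎

### E.2 Proof of Theorem 5

**Factorial clusters permit no improvement.** Suppose that each cluster $j$ is factorial, with bounds $K_j^-\subseteq K_j^+$. The sets $K_j^+$ partition $\mathcal N$. Fix a consistent model and an assortment $S$, and put $S^j=S\cap K_j^+$.

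Form a model $\lambda_j$ by restricting rankings to $K_j^+\cup\{0\}$. If a customer accepts a product of $K_j^-$, also move $0$ to just below her favorite such product. Past choices in cluster $j$ are unchanged. Offered $S^j$, she now either leaves or buys her choice from $S^j\cup K_j^-$. That set is empty or is a past assortment, so $R^{\lambda_j}(S^j)\le R_{\rm past}$.

Let $j^*$ maximize the probability of a purchase from $S^j$ under $\lambda_j$. Couple the $\lambda_j$ so that a purchase from any $S^j$ implies a purchase from $S^{j^*}$. Concatenate each customer's lists of accepted products, with cluster $j^*$ first. This model is consistent, and $S$ earns $R^{\lambda_{j^*}}(S^{j^*})\le R_{\rm past}$.

**No improvement forces factorial clusters.** Suppose that $W^*=R_{\rm past}$ for all prices and consistent data. In each of the following steps, we generate data by giving unit mass to certain lists.

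*Step 1: if past assortments $A$ and $B$ share a product $c$, then some past assortment contains $A\cup B$.*

Make $c$ the cheapest product. Use the lists $(a)$ for $a\in A$ and $(b,c)$ for $b\in B\setminus A$.

In any consistent model, everyone buys from $A$, and mass $|A\setminus B|$ buys nothing from $B$. These customers account for all sales of $A\setminus B$ in $A$, and they make the same purchases from $A\cup B$. Every other customer buys a product of $A\cap B$ from $A$, so her choice from $A\cup B$ is her choice from $B$.

Thus $W(A\cup B)=\sum_{i\in A\cup B}r_i$. In the generating model, any assortment that omits a product of $A\cup B$ earns less. The claim follows.

Consequently, each cluster has a member $K^+$ that contains all its other members. Fix one cluster. Every past assortment is either contained in $K^+$ or disjoint from it.

*Step 2: if $B$ is in the cluster and $B\subseteq S\subseteq K^+$, then so is $S$.*

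Choose $c\in B$. Price $K^+\setminus S$ below $r_c$ and $S\setminus B$ above $r_c$. Use the lists $(b)$ for $b\in B$ and $(i,c)$ for $i\in K^+\setminus B$. Then $S$ is the only subset of $K^+$ from which every customer buys the most expensive product on her list.

In any consistent model, everyone buys from $B$, and products of $B\setminus\{c\}$ have equal shares in $B$ and $K^+$. Hence a customer who buys $i\notin B$ from $K^+$ buys $c$ from $B$. Offered $S$, she buys $i$ if $i\in S$. Otherwise she buys $c$ or a product of $S\setminus B$, and pays at least $r_c$.

So $W(S)$ equals the revenue of $S$ in the generating model, and $S$ must be a past assortment.

*Step 3: if $A$ and $B$ are in the cluster and $S=A\cap B\ne\emptyset$, then so is $S$.*

By Step 2, $A\cup B$ is a past assortment. Make some $c\in S$ the most expensive product. Use the lists $(s)$ for $s\in S$ and $(i,c)$ for $i\in K^+\setminus S$. Again $S$ is the unique best subset of $K^+$ in the generating model.

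In any consistent model, each product of $S$ sells one unit in $K^+$, and hence at least one unit in $S$. A customer who buys $c$ from $A$ or from $B$ buys it from $S$. She buys it from both exactly when she buys it from $A\cup B$. The sales of $c$ in $S$ are therefore at least

$$1+|K^+\setminus A|+|K^+\setminus B|-|K^+\setminus(A\cup B)|=1+|K^+\setminus S|.$$

This matches the generating model, so $S$ must be a past assortment.

*Conclusion.* If no two members of the cluster are disjoint, Step 3 shows that their common intersection $K^-$ is a member. Step 2 then shows that the cluster is factorial. If two members $A$ and $B$ are disjoint, every nonempty $S\subseteq K^+$ equals $(S\cup A)\cap(S\cup B)$ and is a member by Steps 2 and 3. The cluster is then factorial with $K^-=\emptyset$. ∎
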